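\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem*{MT}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
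\newcommand{\adv}[1]{\langle #1\cdot\nabla\rangle}
\newcommand{\go}{\rightsquigarrow}

\begin{document}

\title[Simultaneous controllability in 3D rectangles]{Simultaneous approximate controllability of Navier--Stokes equations over compact families of viscosities and 3D rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a compact family of 3D Navier--Stokes systems under Lions boundary conditions, with different viscosities and in different rectangles, no two of them dynamically similar. One open-loop control, acting on $81$ low modes, steers each member close to its own target. Initial states and targets may depend continuously on the parameters. For positive viscosities the solutions are strong and the approximation is in~$H^1$. For smooth initial states and Leray--Hopf solutions, approximation in~$L^2$ holds uniformly down to zero viscosity.
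\end{abstract}

\maketitle

\section{Introduction}
A fluid of viscosity~$\nu$ fills the rectangle $\Omega=(0,L_1)\times(0,L_2)\times(0,L_3)$ and is driven by a body force~$F$. Under Lions boundary conditions, its velocity~$u$ and pressure~$\mathsf p$ solve
\begin{equation}\label{phys}
\begin{gathered}
\p_tu+\adv{u}u-\nu\Delta u+\nabla\mathsf p=F,\qquad \diver u=0,\\
(u\cdot\mathbf n)|_{\p\Omega}=0,\qquad (\mathbf n\times\curl u)|_{\p\Omega}=0,
\end{gathered}
\end{equation}
where $\mathbf n$ is the unit normal. Phan and Rodrigues~\cite{PR} found a saturating set of $81$ Stokes eigenfunctions for this system, and deduced its approximate controllability by a finite-dimensional force. The frequencies in their set depend neither on~$\nu$ nor on $L=(L_1,L_2,L_3)$. The control, however, is chosen once $\nu$ and~$L$ are known.

We ask whether the control too can be made independent of $\nu$ and~$L$. More generally, if the same $81$ signals are sent to many fluids in many rectangles, which families of final states can be produced? We prove that, for compact families, dynamic similarity is the only constraint.

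\subsection{The evolutionary system}
To compare different rectangles, we map them all to $Q\coloneqq(0,\pi)^3$ and set
\[
v_i(t,x)\coloneqq\tfrac{\pi}{L_i}\,u_i\bigl(t,\tfrac{L_1x_1}{\pi},\tfrac{L_2x_2}{\pi},\tfrac{L_3x_3}{\pi}\bigr),\qquad
\mu\coloneqq\nu\sum_{j=1}^3\frac{\pi^2}{L_j^2},\qquad \kappa_i\coloneqq\frac{L_i^{-2}}{\sum_jL_j^{-2}}.
\]
We obtain $\eta$ from $F$ as we obtained $v$ from~$u$, and identify $\kappa$ with a diagonal matrix. With a rescaled pressure, \eqref{phys} becomes
\[
\p_tv+\adv{v}v-\mu\textstyle\sum_i\kappa_i\p_i^2v+\kappa\nabla\mathsf p=\eta,\qquad\diver v=0,
\]
with $v_i=0=\p_iv_j$, $j\ne i$, on the faces $x_i\in\{0,\pi\}$. The remaining parameter is
\[
\theta=(\mu,\kappa)\in\mathbb P\coloneqq[0,\infty)\times\{\kappa\in(0,1)^3\mid\kappa_1+\kappa_2+\kappa_3=1\}.
\]
Two pairs give the same $\theta$ exactly when they have the form $(\nu,L)$ and $(c^2\nu,cL)$ with $c>0$. We then call them \emph{dynamically similar}.

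Every vector field on $Q$ will be extended to $\T^3=(\R/2\pi\mathbb Z)^3$ by the rule $f(\sigma x)=\sigma f(x)$, where $\sigma$ runs over the eight diagonal matrices with entries~$\pm1$. A field is called \emph{smooth} if this extension is smooth; it then satisfies the boundary conditions. Let $H$ be the space of divergence free fields in $L^2(Q,\R^3)$ that are tangent to~$\p Q$, and let $V\coloneqq H\cap H^1$.

The kinetic energy corresponds to the scalar product $(f,g)_\kappa\coloneqq\int_Qf\cdot\kappa^{-1}g$, with norm~$|\cdot|_\kappa$. The associated orthogonal projection $\Pi$ onto~$H$ depends on~$\kappa$. It is the Fourier multiplier $1-\kappa\xi\xi^\top/(\xi\cdot\kappa\xi)$, taken to be $1$ at $\xi=0$. It is bounded on $L^p$, $1<p<\infty$, locally uniformly in~$\kappa$. The system now reads
\begin{equation}\label{sys}
\dot v+Av+B(v,v)=\eta,\qquad v(0)=v_0(\theta),
\end{equation}
where $A\coloneqq-\mu\sum_i\kappa_i\p_i^2$ and $B(a,b)\coloneqq\Pi\adv{a}b$. For divergence free $a$ and $b$ we write
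\[
a\odot b\coloneqq a\otimes b+b\otimes a,\qquad \NN(a,b)\coloneqq\diver(a\odot b),\qquad\BB(a,b)\coloneqq\Pi\NN(a,b).
\]
Since $\adv ab-\adv ba$ is divergence free, we also have
\begin{equation}\label{lin}
\BB(a,b)=\adv ab+(2\Pi-1)\adv ba.
\end{equation}

A \emph{strong solution} belongs to $C([0,T],V)\cap L^2((0,T),H^2(\T^3))$. A \emph{weak solution} is a weakly continuous $v\colon[0,T]\to H$, with $\mu v\in L^2((0,T),V)$, which solves~\eqref{sys} in distributions and satisfies the energy inequality
\[
\DD(t)\coloneqq|v(0)|_\kappa^2-|v(t)|_\kappa^2+2\int_0^t\bigl((\eta,v)_\kappa-(Av,v)_\kappa\bigr)\,\mathrm ds\ge0,\qquad t\in[0,T].
\]
For $\mu>0$ these are the Leray--Hopf solutions, and they always exist. For $\mu=0$ they are admissible weak solutions of the Euler equations, whose existence we do not assert. Classical facts on both kinds of Navier--Stokes solutions can be found in~\cite{RRS}.

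\subsection{Low modes and simultaneous controllability}
For $n\in\mathbb Z^3$ and $z\in\R^3$, put
\[
\YY^n_z\coloneqq\begin{pmatrix}z_1\sin n_1x_1\cos n_2x_2\cos n_3x_3\\ z_2\cos n_1x_1\sin n_2x_2\cos n_3x_3\\ z_3\cos n_1x_1\cos n_2x_2\sin n_3x_3\end{pmatrix}.
\]
Our controls take their values in
\[
E\coloneqq\operatorname{span}\bigl\{\YY^n_z\mid n\in\{0,1,2,3\}^3,\ n\cdot z=0\bigr\},\qquad\dim E=81.
\]
For every $L$, undoing the change of variables turns $E$ into the span of the saturating set in~\cite[Theorem~3.1]{PR}.

Given a compact set $\Theta\subset\mathbb P$, the space of \emph{smooth ensembles} is
\[
\XX^\infty\coloneqq\textstyle\bigcap_{s\ge0}C\bigl(\Theta,H\cap H^s(\T^3)\bigr).
\]

\begin{MT}
Let $\Theta\subset\mathbb P$ be compact, $T>0$, and $\e>0$.
\begin{enumerate}
\item[(a)] Let $v_0\in\XX^\infty$ and $\hat v\in C(\Theta,H)$. There is a piecewise constant control $\eta\colon[0,T]\to E$ such that, for every $\theta\in\Theta$, every weak solution of~\eqref{sys} satisfies $\|v(T)-\hat v(\theta)\|_{L^2}<\e$.
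\item[(b)] Suppose that $\mu>0$ on $\Theta$, and let $v_0,\hat v\in C(\Theta,V)$. There is a piecewise constant control $\eta\colon[0,T]\to E$ such that, for every $\theta\in\Theta$, system~\eqref{sys} has a strong solution on $[0,T]$, and $\|v(T)-\hat v(\theta)\|_{V}<\e$.
\end{enumerate}
\end{MT}

In~(a) the set $\Theta$ may meet $\{\mu=0\}$, so that one control serves all the viscosities in~$(0,1]$. For example, fix a rectangle, a field $w\in H$, a value $\nu_*\in(0,1]$, and a neighborhood of~$\nu_*$. There is a force which takes the fluid of viscosity $\nu_*$ from rest to within $\e$ of~$w$, and returns to within $\e$ of rest every fluid whose viscosity $\nu\in(0,1]$ is outside that neighborhood.

\begin{corollary}
Let $\Lambda\subset(0,\infty)^4$ be a compact set of pairs $(\nu,L)$. The conclusion of~{\rm(b)} holds over $\Lambda$, for all $v_0,\hat v\in C(\Lambda,V)$ and all $\e>0$, if and only if no two distinct elements of $\Lambda$ are dynamically similar.
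\end{corollary}
Indeed, in the absence of similar pairs, $(\nu,L)\mapsto\theta$ is a homeomorphism of $\Lambda$ onto its image. On the other hand, two similar systems starting from rest have the same rescaled solution.

\subsection{Motivation and further references}
Control of fluids by low modes goes back to Agrachev and Sarychev~\cite{AS05,AS06} and, for the full 3D system, to Shirikyan~\cite{Shi}. Lions boundary conditions are treated in~\cite{Rod,PR,Phan}, and a proof by linearization is given in~\cite{Ner}. Agrachev~\cite[Problem~VII]{Agr} stressed that the control \emph{space} should not depend on the viscosity, and asked for localized actuators. These were recently constructed on the torus by Buffe, Duca, and Parada~\cite{BDP}. In all these results one fluid is steered at a time.

Steering a continuum of systems by one input is known as ensemble control. Li and Khaneja~\cite{LK} studied it for Bloch equations, using Lie brackets to produce polynomials in the parameter; see also~\cite{BCR}. We borrow this principle. The closest result we know of is due to Agrachev, Baryshnikov, and Sarychev~\cite{ABS}, who control generic finite ensembles of Euler equations for rigid bodies, as well as continual ensembles of driftless systems. For linear systems with uncertain parameters, see~\cite{LZ,ELP}. We know of no earlier result that prescribes different targets to Navier--Stokes flows with different viscosities or domains.

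Two difficulties are specific to our question. First, the elimination of modes in~\cite{PR} uses coefficients that depend on~$L$, and these are not available to a common control. We therefore prove a saturation theorem in which no parameter appears. It also shows that controls in~$E$ suffice, whereas the controls in~\cite{PR} take values in the first bilinear extension of~$E$. Second, the directions generated by saturation come from the inertial term, so they cannot tell two viscosities apart. We recover the viscosity from the fast affine dynamics around large steady modes. A suitable triple Lie bracket of these dynamics converges, at high frequency, to a translation proportional to~$\mu$.

\smallskip
Section~\ref{S:control} reduces the Main Theorem to a statement on fast translations. Section~\ref{S:sat} contains the saturation theorem. In Section~\ref{S:sep} we separate the shapes and the viscosities.

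\section{Simultaneous approximate controllability}\label{S:control}
We fix $\Theta$ and $T$, and prove both parts of the Main Theorem together. All constants are uniform in $\theta\in\Theta$, and all controls are piecewise constant with values in~$E$.

For~(a) we set $p=2$, and ``solution'' means weak solution. For~(b) we set $p=4$, and ``solution'' means maximal strong solution. We measure the distance from a solution $v$ at time~$t$ to a field $f$ by
\[
d_v(t,f)\coloneqq\begin{cases}\bigl(|v(t)-f|_\kappa^2+\DD(t)\bigr)^{1/2}&\text{if }p=2,\\ \|v(t)-f\|_{L^4}&\text{if }p=4,\end{cases}
\]
with $d_v(t,f)\coloneqq+\infty$ if the strong solution has ceased to exist. Including $\DD(t)$ allows us to restart estimates at any time. In both cases
\[
\|v(t)-g\|_{L^p}\le d_v(t,g)\le d_v(t,f)+C\|f-g\|_{L^p}.
\]
We give $\XX^\infty$ the norm of $\XX\coloneqq C(\Theta,L^p)$. Operators act on ensembles for each $\theta$ separately, and a single field is regarded as a constant ensemble.

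\begin{definition}
For $f,g\in\XX^\infty$, we write $f\go g$ if for each $\e>0$ there are $\tau\in(0,\e)$, $\delta>0$, and a control $\zeta$ on $(0,\tau)$ with the following property. For all $\theta\in\Theta$, all $s\in[0,T-\tau]$, and all solutions $v$ whose control equals $\zeta(\cdot-s)$ on $(s,s+\tau)$,
\[
d_v(s,f(\theta))<\delta\quad\Longrightarrow\quad d_v(s+\tau,g(\theta))<\e.
\]
The set of \emph{fast translations} is
\[
\WW\coloneqq\{g\in\XX^\infty\mid f\go f+tg\text{ for all }f\in\XX^\infty\text{ and }t\in\R\}.
\]
\end{definition}
Concatenating controls shows that $\go$ is transitive. Moreover, $\{g\in\XX^\infty\mid f\go g\}$ is closed in~$\XX^\infty$ for each~$f$. The following result is proven in Section~\ref{S:sep}.

\begin{theorem}\label{T:fast}
We have $\WW=\XX^\infty$. Equivalently, $f\go g$ for all smooth ensembles $f$ and~$g$.
\end{theorem}

To deduce the Main Theorem we need a weak--strong stability estimate of classical type.

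\begin{lemma}\label{L:stab}
For each $M\ge0$ there are $C,\delta>0$ with the following property. Let $\theta\in\Theta$, let $v$ be a solution, and let $U$ be a smooth solution on $[s,s']\subseteq[0,T]$ with the same control and with $\|\nabla U\|_{L^\infty}\le M$. If $d_v(s,U(s))\le\delta$, then $d_v(t,U(t))\le Cd_v(s,U(s))$ for all $t\in[s,s']$.
\end{lemma}
\begin{proof}
Put $w\coloneqq v-U$. Suppose that $p=2$. The function $|v|_\kappa^2+\DD$ is absolutely continuous by the definition of~$\DD$, and so is $(v,U)_\kappa$ by the weak formulation. Differentiating, we get
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}d_v(t,U(t))^2=-(Aw,w)_\kappa-(\adv wU,w)_\kappa\le CMd_v(t,U(t))^2,
\]
and Gronwall's lemma applies.

Suppose that $p=4$, so that $\mu$ is bounded below. We have $B(w,w)=\adv ww+\kappa\nabla\mathsf p$, with $\|\mathsf p\|_{L^3}\le C\|w\|_{L^6}^2$. Set $y\coloneqq\|w\|_{L^4}^4$ and $J\coloneqq\int|w|^2|\nabla w|^2$. We test $\dot w+Aw+\BB(U,w)+B(w,w)=0$ with $|w|^2w$. By~\eqref{lin}, for some $c>0$,
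\[
\tfrac14\dot y+cJ\le CMy+C\|w\|_{L^6}^3J^{1/2}.
\]
H\"older's inequality and the Sobolev inequality for $|w|^2$ give
\[
\|w\|_{L^6}^3\le\|w\|_{L^3}\|w\|_{L^{12}}^2\le Cy^{1/4}(J+y)^{1/2}.
\]
Hence $\dot y\le C(M+1)y$ as long as $y$ stays below a fixed threshold. For small $\delta$ the threshold is never reached. Finally, a bound in $L^4$ excludes blow-up, by the Prodi--Serrin criterion.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Let $f,g\in\XX^\infty$, $0\le s_0<s_1\le T$, and $\e'>0$. We claim that some control on $(s_0,s_1)$ gives
\begin{equation}\label{claim}
d_v(s_0,f(\theta))=0\quad\Longrightarrow\quad d_v(s_1,g(\theta))<\e',\qquad\text{for all }\theta\in\Theta.
\end{equation}
By Theorem~\ref{T:fast} we have $0\go g$. Take a corresponding control, with tolerance $\e'$ and duration less than $(s_1-s_0)/2$, and place it at the end of the interval. It requires an initial distance to $0$ smaller than some $\delta>0$. At the beginning of the interval place a control for $f\go0$, also of duration less than $(s_1-s_0)/2$, and use the zero control in between. If the tolerance for $f\go0$ is small enough, Lemma~\ref{L:stab} with $U=0$ keeps the distance below $\delta$ during the wait. This proves~\eqref{claim}.

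Part~(a) follows by taking $f=v_0$ and, for $g$, a Fourier truncation of~$\hat v$.

For~(b), we first use the zero control. The strong solutions exist on a common interval $[0,s_0]$, with $0<s_0<T/2$. Their values at $s_0$ form an ensemble $f$ which is continuous in~$L^2$ and, by parabolic smoothing, bounded in each~$H^s$. Thus $f\in\XX^\infty$. Take $g\in\XX^\infty$ within $\e/3$ of $\hat v$ in $C(\Theta,V)$. Choose $s_1\in(T/2,T)$ so close to $T$ that the uncontrolled smooth solutions with $U(s_1)=g(\theta)$ exist up to $T$ and satisfy $\|U(T)-g(\theta)\|_V<\e/3$. We apply~\eqref{claim}, and then the zero control on $(s_1,T)$.

For small $\e'$, Lemma~\ref{L:stab} shows that $v$ exists up to $T$ and that $w=v-U$ satisfies $\|w\|_{L^4}\le C\e'\le1$ on $[s_1,T]$. The usual energy estimates in $H$ and $V$ then give
\[
\int_{s_1}^T\|w\|_V^2\,\mathrm dt\le C\e'^2,\qquad\tfrac{\mathrm d}{\mathrm dt}\|w\|_V^2\le C(1+\|w\|_{L^4}^8)\|w\|_V^2.
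\]
Therefore $(T-s_1)\|w(T)\|_V^2\le C\e'^2$, and $\|w(T)\|_V<\e/3$ for small~$\e'$.
\end{proof}

All our elementary motions will come from the next lemma.

\begin{lemma}\label{L:scale}
Let $f,g\in\XX^\infty$ and $a\in\WW\cup\{0\}$. Suppose that for each large $\rho$ we are given a time $\tau_\rho>0$, a vector $\zeta_\rho\in E$, and a path $U_\rho\colon[0,\tau_\rho]\to\XX^\infty$ from $f+\rho a$ to $g+\rho a$, of class $C^1$ in each $C(\Theta,H^s)$. Put $r_\rho\coloneqq\dot U_\rho+AU_\rho+B(U_\rho,U_\rho)-\zeta_\rho$. If, as $\rho\to\infty$ and uniformly in~$\theta$,
\[
\tau_\rho\to0,\qquad\int_0^{\tau_\rho}\|U_\rho\|_{H^4}\,\mathrm dt=O(1),\qquad\int_0^{\tau_\rho}\|r_\rho\|_{H^3}\,\mathrm dt\to0,
\]
then $f\go g$.
\end{lemma}
\begin{proof}
Let $U_\rho+w$ be the local smooth solution with initial state $f+\rho a$ and control~$\zeta_\rho$. With Sobolev norms built from $|\cdot|_\kappa$, the standard commutator estimates give
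\[
\tfrac{\mathrm d}{\mathrm dt}\|w\|_{H^3}\le C\|U_\rho\|_{H^4}\|w\|_{H^3}+C\|w\|_{H^3}^2+\|r_\rho\|_{H^3},
\]
uniformly in $\mu\ge0$ (cf.~\cite{CCRT}). So, for large $\rho$, this solution exists up to~$\tau_\rho$, and $w\to0$ uniformly in~$H^3$. For fixed $\rho$, its higher norms are bounded uniformly in~$\theta$, and it depends continuously on $\theta$ in~$L^2$. Its final value $g_\rho$ therefore lies in~$\XX^\infty$, and $g_\rho-\rho a\to g$ in~$\XX$.

Given $\e$, fix a large $\rho$. We concatenate a control for $f\go f+\rho a$, the control $\zeta_\rho$, and a control for $g_\rho\go g_\rho-\rho a$; the outer two are omitted if $a=0$. The tolerances are chosen from the last step to the first, using Lemma~\ref{L:stab} for the middle one.
\end{proof}

The two scalings in the next proof are those of~\cite{GHM}, and the final identity is the one used in~\cite[Section~2]{PR}.

\begin{lemma}\label{L:ext}
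The set $\WW$ is a closed linear subspace of $\XX^\infty$ which contains~$E$. If $a$, $b$, and $B(a,a)$ are in~$\WW$, then so is $\BB(a,b)$.
\end{lemma}
\begin{proof}
For $\zeta\in E$, we apply Lemma~\ref{L:scale} with $a=0$, $\tau_\rho=\rho^{-1}$, $\zeta_\rho=\rho\zeta$, and $U_\rho=f+\rho t\zeta$. This gives $E\subseteq\WW$. Linearity and closedness follow from the properties of~$\go$.

For $c\in\WW$, we apply it with $\tau_\rho=\rho^{-2}$, $\zeta_\rho=0$, and $U_\rho=\rho c+f-\rho^2tB(c,c)$. The terms of order $\rho^2$ cancel, so $r_\rho=O(\rho)$. Hence $f\go f-B(c,c)$ for all~$f$. With $c=\lambda a-\lambda^{-1}tb$ we obtain
\[
f\go f+\lambda^2B(a,a)-B(c,c)=f+t\BB(a,b)-\lambda^{-2}t^2B(b,b),
\]
and we let $\lambda\to\infty$.
\end{proof}

\section{The saturating set}\label{S:sat}
Let $\QQ_n\coloneqq\{\YY^n_z\mid z\in\R^3\}$, let $\QQ$ be the sum of these spaces, and let $\PP\coloneqq\QQ\cap H$. Notice that
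\[
\YY^{\sigma n}_{\sigma z}=\YY^n_z,\qquad\diver\YY^n_z=(n\cdot z)[n],\qquad\text{where }[n]\coloneqq\cos n_1x_1\cos n_2x_2\cos n_3x_3.
\]
We call $n$ \emph{axial} if it has at most one nonzero entry. In this case $\Pi\QQ_n=\{0\}$ for every~$\kappa$. A \emph{planar mode} is a nonzero element of $\QQ_n\cap H$, where $n$ has exactly two nonzero entries. For a planar mode~$Y$, differentiation shows that each component $(\adv YY)_i$ is a multiple of $\sin2n_ix_i$. Thus $B(Y,Y)=0$ for every~$\kappa$, as observed in~\cite[Theorem~3.2]{PR}.

\begin{theorem}\label{T:sat}
Let $\VV$ be the smallest subspace of $\QQ$ which contains $E$, contains $\QQ_n$ for all axial~$n$, and contains $\NN(a,b)$ whenever $a,b\in\VV\cap H$ and $a$ is a planar mode. Then $\VV=\QQ$.
\end{theorem}

By Lemma~\ref{L:ext}, the space $\{f\in\QQ\mid\Pi f\in\WW\}$ has these three properties. Since $\WW$ is closed, the theorem gives
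\begin{equation}\label{const}
\Pi f\in\WW\qquad\text{for every smooth field $f$ independent of }\theta.
\end{equation}
In particular, $a$ and $B(a,a)$ belong to $\WW$ for every smooth $a\in H$.

\subsection{Two interaction formulas}
From $\YY^k_w=\frac1{8\im}\sum_\sigma\sigma w\,\ex^{\im\sigma k\cdot x}$ we find, for $w\cdot k=0=w'\cdot m$,
\[
\NN(\YY^k_w,\YY^m_{w'})=\frac18\sum_\sigma\YY^{k+\sigma m}_{z_\sigma},\qquad z_\sigma=(w\cdot\sigma m)\sigma w'+(\sigma w'\cdot k)w,
\]
and $(k+\sigma m)\cdot z_\sigma=2(w\cdot\sigma m)(\sigma w'\cdot k)$. We need two special cases. For $i,j,q,r\ge1$,
\begin{equation}\label{I1}
2\NN\bigl(\YY^{(i,q,0)}_{(1,-i/q,0)},\YY^{(j,0,r)}_{(1,0,-j/r)}\bigr)=\YY^{(i+j,q,r)}_{(i+j,\,-i^2/q,\,-j^2/r)}+\YY^{(i-j,q,r)}_{(j-i,\,i^2/q,\,j^2/r)},
\end{equation}
and the divergence of this field is
\begin{equation}\label{D1}
2ij\bigl([i+j,q,r]+[i-j,q,r]\bigr).
\end{equation}
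For $l,q,r\ge1$ and $w\cdot(l,q,r)=0$,
\begin{equation}\label{I2}
\begin{gathered}
4\NN\bigl(\YY^{(l,q,r)}_w,\YY^{(1,0,1)}_{(1,0,-1)}\bigr)=\sum_{s,t\in\{-1,1\}}\YY^{(l+s,q,r+t)}_{z_{s,t}},\\
z_{s,t}=(sw_1+tw_3)(s,0,-t)+(sl-tr)w,
\end{gathered}
\end{equation}
and the divergence of this field is
\begin{equation}\label{D2}
\begin{split}
&2(w_1+w_3)(l-r)\bigl([l+1,q,r+1]+[l-1,q,r-1]\bigr)\\
&\quad+2(w_1-w_3)(l+r)\bigl([l+1,q,r-1]+[l-1,q,r+1]\bigr).
\end{split}
\end{equation}
Here $w_1$ and $w_3$ can be chosen freely, because $q\ne0$.

\subsection{Proof of Theorem~\ref{T:sat}}
By minimality, $\VV$ is invariant under permutations of the coordinates. Let $\QQ^d$ be the sum of the $\QQ_n$ with $0\le n_i\le d_i$. We show by induction that $\QQ^d\subseteq\VV$ whenever $d_1,d_2,d_3\ge3$.

\smallskip\noindent\textbf{Base step.}
Let $d=(3,3,3)$. The kernel of the divergence in $\QQ^d$ is $E\subseteq\VV$. So it is enough to prove that $[n]\equiv0$ modulo $\diver(\VV\cap\QQ^d)$ for all nonaxial $n\in\{0,1,2,3\}^3$.

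Let $q,r\in\{1,2,3\}$. Taking $(i,j)=(1,1)$ and $(2,1)$ in~\eqref{D1}, we get
\begin{equation}\label{rel}
[0,q,r]\equiv-[2,q,r],\qquad[3,q,r]\equiv-[1,q,r],
\end{equation}
and likewise in the other coordinates. Taking $(l,r)=(1,1)$, $(2,1)$, and $(2,2)$ in~\eqref{D2}, we get
\[
[2,q,0]+[0,q,2]\equiv0,\qquad[3,q,2]+[1,q,0]\equiv0,\qquad[3,q,1]+[1,q,3]\equiv0.
\]
By~\eqref{rel}, the left-hand sides are congruent to $-2[2,q,2]$, $-2[1,q,2]$, and $-2[1,q,1]$, respectively. By symmetry also $[2,q,1]\equiv0$. Now~\eqref{rel} gives $[n]\equiv0$, first for all $n\in\{1,2,3\}^3$ and then for the $n$ with one zero entry.

\smallskip\noindent\textbf{Induction step.}
Suppose that $\QQ^d\subseteq\VV$. By symmetry, it suffices to increase $l\coloneqq d_1$ by one. Let $1\le q\le d_2$ and $1\le r\le d_3$.

We use~\eqref{I1} with $j\in\{1,2,3\}$ and $i=l+1-j$. Both factors and the last term belong to~$\QQ^d$. The three vectors $(l+1,-(l+1-j)^2/q,-j^2/r)$ are linearly independent, because $1$, $(l+1-j)^2$, and $j^2$ span the polynomials in $j$ of degree at most two. Hence $\QQ_{(l+1,q,r)}\subseteq\VV$.

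Next we use~\eqref{I2} with $r=1$. All its terms are now known to be in~$\VV$, except the one with frequency $(l+1,q,0)$, which is therefore in $\VV$ too. Since $w_3=-lw_1-qw_2$, the first two entries of its coefficient $z_{1,-1}$ are
\[
2(l+1)w_1+qw_2\qquad\text{and}\qquad(l+1)w_2.
\]
These are arbitrary, and the third entry does not affect the field. Hence $\QQ_{(l+1,q,0)}\subseteq\VV$. The same argument gives $\QQ_{(l+1,0,r)}\subseteq\VV$, and $(l+1,0,0)$ is axial.\qed

\section{Separating the shapes and the viscosities}\label{S:sep}

\subsection{Proof of Theorem~\ref{T:fast}}
Consider the closed subspace
\[
\AAA\coloneqq\{\varphi\in C(\Theta,\R)\mid\varphi a\in\WW\text{ for all smooth }a\in H\}.
\]
It contains the constants, by~\eqref{const}. We use two lemmas, proven in Sections~\ref{sS:mult} and~\ref{sS:visc}.

\begin{lemma}\label{L:mult}
Let $\varphi\in C(\Theta,\R)$ and $\psi\in\AAA$. If $\varphi Y\in\WW$ for one planar mode~$Y$, then $\varphi\psi\in\AAA$.
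\end{lemma}

\begin{lemma}\label{L:visc}
The ensemble $g_*\coloneqq-\mu(\kappa_1+\kappa_2)\Pi\YY^{(2,0,2)}_{(0,0,1)}$ belongs to~$\WW$.
\end{lemma}

Lemma~\ref{L:mult} shows that $\AAA$ is an algebra. With $\psi=1$, it also shows that $\varphi\in\AAA$ as soon as $\varphi Y\in\WW$ for one planar mode. Now
\[
\Pi\YY^{(2,2,0)}_{(0,1,0)}=\frac{\kappa_1}{\kappa_1+\kappa_2}\YY^{(2,2,0)}_{(-1,1,0)},\qquad
\Pi\YY^{(2,0,2)}_{(0,0,1)}=\frac{\kappa_1}{\kappa_1+\kappa_3}\YY^{(2,0,2)}_{(-1,0,1)}.
\]
By~\eqref{const} and Lemma~\ref{L:visc}, the algebra $\AAA$ thus contains
\[
\frac{\kappa_1}{\kappa_1+\kappa_2},\qquad\frac{\kappa_1}{\kappa_1+\kappa_3},\qquad\mu\,\frac{\kappa_1(\kappa_1+\kappa_2)}{\kappa_1+\kappa_3}.
\]
These functions separate the points of~$\mathbb P$, so $\AAA=C(\Theta,\R)$ by the Stone--Weierstrass theorem. Therefore $\WW$ contains all Fourier truncations of all smooth ensembles. Being closed, it equals~$\XX^\infty$.\qed

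\smallskip
The proofs of both lemmas use the following fact: a bounded sequence in $\XX$ converges weakly to $g\in\XX$ if it converges weakly in $L^p$ to $g(\theta)$ for each~$\theta$. To see this, embed $\XX$ isometrically in $C(\Theta\times\mathbb B)$, where $\mathbb B$ is the weak-$*$ compact unit ball of~$(L^p)'$, and use dominated convergence.

\subsection{Proof of Lemma~\ref{L:mult}}\label{sS:mult}
Let $a,b\in H$ be smooth. Since $B(\varphi Y,\varphi Y)=0$ and $\psi b\in\WW$, Lemma~\ref{L:ext} gives $\varphi\psi\BB(Y,b)\in\WW$. By~\eqref{const} we may apply it again, and obtain
\begin{equation}\label{double}
\varphi\psi\,\BB(a,\BB(Y,b))\in\WW.
\end{equation}
Let $\ell\in\XX'$ vanish on~$\WW$. Define $\Phi\in L^{p/(p-1)}(Q,\R^3)$ by
\[
\int_Q\Phi\cdot f=\ell(\varphi\psi\,\Pi f),\qquad f\in L^p(Q,\R^3).
\]
By the Hahn--Banach theorem, it suffices to prove that $\Phi=0$.

\smallskip\noindent$\bullet$ Step 1: \emph{$\Phi$ is an infinitesimal rigid motion.}
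We let two localized waves produce a mean stress, as in convex integration~\cite{DS}. The stress will be linear in~$Y$, as in the kinetic alpha effect of~\cite{FSS}. Take $k,z\in\R^3$ with $|k|=1$ and $k\cdot z=0$. For $\beta\in C_c^\infty(Q)$ and $N\ge1$, set, in~$Q$,
\[
W_\beta\coloneqq\tfrac1{\im N}\curl\bigl(\beta\,\ex^{\im Nk\cdot x}\,z\times k\bigr)=\ex^{\im Nk\cdot x}\bigl(\beta z+\tfrac1{\im N}\nabla\beta\times(z\times k)\bigr).
\]
Choose $\tilde\beta\in C_c^\infty(Q)$ equal to $1$ near the support of~$\beta$, and put $a\coloneqq\overline{W_{\tilde\beta}}$ and $b\coloneqq(\im N)^{-1}W_\beta$. By bilinearity, the complex extension of $\ell$ vanishes on the ensemble in~\eqref{double} for these complex fields as well. From~\eqref{lin},
\[
\BB(Y,b)=(k\cdot Y)\beta\,\ex^{\im Nk\cdot x}z+r_N,\qquad N\|r_N\|_{L^p}+\|\nabla r_N\|_{L^p}\le C.
\]
Hence $a\odot\BB(Y,b)=2(k\cdot Y)\beta\,z\otimes z+a\odot r_N$. The last term is bounded in $W^{1,p}$ and tends to zero in~$L^p$, so its projected divergence tends weakly to zero in~$\XX$. Letting $N\to\infty$, we arrive at
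\[
\int_Q\Phi\cdot\diver\bigl((k\cdot Y)\beta\,z\otimes z\bigr)=0.
\]
That is, $z\cdot(\nabla\Phi)z=0$ in distributions on the open set where $k\cdot Y\ne0$.

Let $x\in Q$ satisfy $Y(x)\ne0$. Choose six vectors $z$, none parallel to $Y(x)$, whose squares $z\otimes z$ span the symmetric matrices. For each of them there is a unit vector $k\perp z$ with $k\cdot Y(x)\ne0$. So the symmetric gradient of $\Phi$ vanishes near~$x$. The zeros of a planar mode in $Q$ form finitely many parallel segments, whose complement is connected and has full measure. Consequently, $\Phi(x)=c+\omega\times x$ almost everywhere in~$Q$, for some $c,\omega\in\R^3$.

\smallskip\noindent$\bullet$ Step 2: \emph{the walls force $\Phi=0$.}
Let $e_1,e_2,e_3$ be the standard basis, and let $\chi_N\coloneqq\ex^{-Nx_1}\gamma(x_2,x_3)$ in~$Q$, with $\gamma\in C_c^\infty((0,\pi)^2)$. Since $\Pi(\kappa\nabla\chi_N)=0$,
\[
\Pi(\p_1\chi_N\,e_1)=-\kappa_1^{-1}\Pi(\kappa_2\p_2\chi_N\,e_2+\kappa_3\p_3\chi_N\,e_3)\longrightarrow0\qquad\text{in }\XX.
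\]
Thus $\int_Q\Phi_1\p_1\chi_N\to0$. By Step~1, $\Phi_1$ does not depend on~$x_1$, so this integral equals $(\ex^{-N\pi}-1)\int\Phi_1\gamma\,\mathrm dx_2\mathrm dx_3$. Hence $\Phi_1=0$, and in the same way $\Phi_2=\Phi_3=0$.\qed

\subsection{Proof of Lemma~\ref{L:visc}}\label{sS:visc}
For $a\in\PP$, write $D_a\coloneqq\adv a$, and define $\BB_av\coloneqq D_av+(2\Pi-1)\adv va$ for all fields $v$ on~$\T^3$. By~\eqref{lin}, this operator extends $\BB(a,\cdot)$. To each planar mode $a$ we associate the affine vector field
\[
X_av\coloneqq Aa+\BB_av,\qquad v\in\XX^\infty.
\]
We denote the linear part of an affine field $Z$ by~$Z'$, and set $[Z_1,Z_2]\coloneqq Z_1'Z_2-Z_2'Z_1$. Let $\mathfrak g$ be the real Lie algebra generated by the fields~$X_a$.

\smallskip\noindent$\bullet$ Step 1: \emph{bounds for commutators.}
We consider families indexed by $N\ge1$, with all constants independent of $N$ and~$\theta$. The symbol $\OO(N^j)$ stands for a trigonometric polynomial with a bounded number of terms, frequencies $O(N)$, and coefficients~$O(N^j)$. A \emph{wave} is a family in~$\PP$, independent of~$\theta$, which is $\OO(N^{-1})$.

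Let $m(\mathrm D)$ denote the Fourier multiplier with matrix symbol~$m$. Let $\mathfrak M$ consist of the sums of boundedly many operators $\ex^{\im k\cdot x}m(\mathrm D)$, where $k\in\mathbb Z^3$ and
\[
|k|\le CN,\qquad\|m(\mathrm D)\|_{L^p\to L^p}\le C,\qquad|\p^\alpha m(\xi)|\le C_\alpha|\xi|^{-|\alpha|}\ \text{ for }|\xi|\ge CN\text{ and all }\alpha.
\]
Integer translations of a symbol preserve its multiplier norm, so $\mathfrak M$ is an algebra. It contains $\BB_a-D_a$ for every wave~$a$. We claim that
\begin{equation}\label{comm}
[D_a,\mathfrak M]\subseteq\mathfrak M\qquad\text{for every wave }a.
\end{equation}
Indeed, a term $w\ex^{\im n\cdot x}$ of $a$, commuted with $\ex^{\im k\cdot x}m(\mathrm D)$, gives $\ex^{\im(k+n)\cdot x}\tilde m(\mathrm D)$ with
\[
\tilde m(\xi)=\im(w\cdot k)m(\xi)+\im(w\cdot\xi)\bigl(m(\xi)-m(\xi+n)\bigr).
\]
Since $|w|\le C/N$ and $|n|\le CN$, the mean value theorem gives the required derivative bounds for $|\xi|\ge C'N$. Let $\chi$ be a smooth cutoff at scale~$N$, equal to $1$ for $|\xi|\le2C'N$. Both $(1-\chi)\tilde m$ and $(w\cdot\xi)\chi$ are smooth symbols satisfying uniform Mikhlin estimates. They are therefore uniformly bounded multipliers on $L^p(\T^3)$, by Mikhlin's theorem and transference~\cite[Theorems~6.2.7 and~4.3.7]{Gra}. The remaining part $\chi\tilde m$ is then a sum of products of bounded multipliers. This proves~\eqref{comm}.

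The bracket $\adv ab-\adv ba$ of two waves is a wave. By induction, every iterated commutator of fixed length of operators $\BB_a$, with waves~$a$, has the form
\begin{equation}\label{form}
D_h+R,\qquad h\text{ a wave},\quad R\in\mathfrak M.
\end{equation}

\smallskip\noindent$\bullet$ Step 2: \emph{$f\go\ex^{tZ}f$ for all $Z\in\mathfrak g$, $f\in\XX^\infty$, and $t\in\R$.}
Step~1, used with the single index $N=1$, shows that each $Z\in\mathfrak g$ has $Z'=D_h+R$ with $h\in\PP$. Here $R$ is bounded on $L^p$ and on each~$H^s$, and $[D_a,R]$ is bounded on $L^p$ for each $a\in\PP$. The transport group $\ex^{tD_h}$ is isometric on~$L^p$. Hence $\dot v=Zv$ has a flow $\ex^{tZ}$ on $L^p$ and on each~$H^s$, and
\begin{equation}\label{group}
\|\ex^{tZ'}\|_{L^p\to L^p}\le\exp\bigl(|t|\,\|R\|_{L^p\to L^p}\bigr).
\end{equation}
This flow preserves $\XX^\infty$: the field $Z$ does so, and the solution can also be obtained from Galerkin approximations in~$H$.

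Let $a$ be a planar mode. We apply Lemma~\ref{L:scale} with $\tau_\rho=\rho^{-1}$, $\zeta_\rho=0$, and $U_\rho=\rho a+y$, where $y=\ex^{-\rho tX_a}f$. Since $B(a,a)=0$, we have $r_\rho=Ay+B(y,y)=O(1)$. Thus $f\go\ex^{-X_a}f$. Replacing $a$ by its multiples proves the assertion for the generators of~$\mathfrak g$.

Suppose that the assertion holds for $Z_1$ and~$Z_2$. We prove it for their sum and their bracket by product formulas. Let $t>0$.

For $Z=Z_1+Z_2$, put $G\coloneqq\ex^{\epsilon Z_1}\ex^{\epsilon Z_2}$ with $\epsilon=t/n$. By~\eqref{group}, its linear part has norm at most $1+C/n$ on~$L^p$.

For $Z=[Z_1,Z_2]$, put $G\coloneqq\ex^{\epsilon Z_1}\ex^{\epsilon Z_2}\ex^{-\epsilon Z_1}\ex^{-\epsilon Z_2}$ with $\epsilon=\sqrt{t/n}$, and write $Z_i'=D_{h_i}+R_i$. The boundedness of $[D_{h_j},R_i]$ and Duhamel's formula give, in the operator norm of~$L^p$,
\[
\ex^{\mp\epsilon D_{h_j}}R_i\ex^{\pm\epsilon D_{h_j}}=R_i+O(\epsilon),\qquad\ex^{\pm\epsilon Z_i'}=\ex^{\pm\epsilon D_{h_i}}\bigl(1\pm\epsilon R_i+O(\epsilon^2)\bigr).
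\]
When we move the four transport factors to the left, the terms of order $\epsilon$ cancel. So the linear part of $G$ is an isometry composed with $1+O(\epsilon^2)$, and its norm is again at most $1+C/n$.

In both cases, Taylor's formula gives $\|Gy-\ex^{(t/n)Z}y\|_\XX\le Cn^{-3/2}$ for $y$ on the smooth curve $\{\ex^{sZ}f\mid0\le s\le t\}$. Summing these $n$ errors, we get $\|G^nf-\ex^{tZ}f\|_\XX\le Cn^{-1/2}$. Since $f\go G^nf$, it follows that $f\go\ex^{tZ}f$. Negative times are obtained by changing the signs of the fields.

\smallskip\noindent$\bullet$ Step 3: \emph{a bracket that detects the viscosity.}
Let $K\coloneqq N+2$, and consider three waves, each a planar mode:
\begin{align*}
a&\coloneqq N^{-2}\bigl(N\sin Kx_1\cos Nx_2,\ -K\cos Kx_1\sin Nx_2,\ 0\bigr),\\
b&\coloneqq N^{-2}\bigl(-\sin Nx_1\cos x_3,\ 0,\ N\cos Nx_1\sin x_3\bigr),\\
c&\coloneqq N^{-2}\bigl(0,\ -\sin Nx_2\cos x_3,\ N\cos Nx_2\sin x_3\bigr).
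\end{align*}
They are eigenfunctions of~$A$, with eigenvalues $\lambda_a,\lambda_b,\lambda_c=O(N^2)$, and $N^{-2}\lambda_a\to\mu(\kappa_1+\kappa_2)$. Put $Z_N\coloneqq[X_a,[X_b,X_c]]$. We claim that
\begin{equation}\label{weak}
Z_Nf\rightharpoonup g_*\ \text{ in }\XX,\qquad\text{for every }f\in\XX^\infty\text{ with finitely many Fourier modes}.
\end{equation}

Call a family \emph{negligible} if it has the form $\Pi\diver\OO(N^{-1})$. Such a family is~$\OO(1)$, and each fixed Fourier coefficient tends to zero; so it tends weakly to zero in~$\XX$. The operators $\BB_a$, $\BB_b$, and $\BB_c$ map divergence free $\OO(1)$ families to negligible ones. Therefore $Z_N'f$ is negligible. The constant term of $Z_N$ is
\begin{align*}
Z_N0&=\BB_a(\BB_bAc-\BB_cAb)-(\BB_b\BB_c-\BB_c\BB_b)Aa\\
&=(\lambda_c-\lambda_b)\BB_a\BB(b,c)-\lambda_a\Pi\diver\bigl(b\odot\BB(c,a)-c\odot\BB(b,a)\bigr).
\end{align*}
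As $\NN(b,c)=b_3\p_3c+c_3\p_3b=\OO(N^{-2})$, the first term in the last line is negligible. Next,
\begin{align*}
\NN(c,a)&=a_2\p_2c+c_2\p_2a=N^{-1}\cos Kx_1\sin^2Nx_2\sin x_3\,e_3+\OO(N^{-2}),\\
\NN(b,a)&=a_1\p_1b+b_1\p_1a=-N^{-1}\sin Kx_1\sin Nx_1\cos Nx_2\sin x_3\,e_3+\OO(N^{-2}).
\end{align*}
The leading terms are parallel to~$e_3$, and their frequencies satisfy $|\xi|\ge N$ and $|\xi_3|=1$. Hence $\Pi$ changes them only by $\OO(N^{-2})$, and the same expansions hold for $\BB(c,a)$ and $\BB(b,a)$. It follows that
\[
b\odot\BB(c,a)-c\odot\BB(b,a)=2N^{-2}S_N\sin^2x_3\;e_3\otimes e_3+\OO(N^{-3}),
\]
where
\[
S_N\coloneqq\cos Kx_1\cos Nx_1\sin^2Nx_2+\sin Kx_1\sin Nx_1\cos^2Nx_2\ \rightharpoonup\ \tfrac12\cos2x_1.
\]
Up to negligible terms, $Z_Nf$ is thus $-2N^{-2}\lambda_a\Pi(S_N\sin2x_3\,e_3)$, which proves~\eqref{weak}.

\smallskip\noindent$\bullet$ Step 4: \emph{conclusion.}
By~\eqref{form} and~\eqref{group}, there is a constant $C_0$ such that $\|\ex^{sZ'}\|_{L^p\to L^p}\le\ex^{C_0|s|}$ for every convex combination $Z$ of the fields~$Z_N$.

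Let $f\in\XX^\infty$, $t\in\R$, and $\e>0$. Take a Fourier truncation $\tilde f$ with $\|f-\tilde f\|_\XX<\e$. By~\eqref{weak}, the pairs $(Z_N\tilde f,Z_N(\tilde f+tg_*))$ converge weakly to $(g_*,g_*)$ in $\XX\times\XX$. Mazur's lemma provides a convex combination $Z\in\mathfrak g$ such that $\|Z(\tilde f+sg_*)-g_*\|_\XX<\e$ for $s\in\{0,t\}$. Since $Z$ is affine, this bound holds for all $s$ between $0$ and~$t$. The difference $y(s)\coloneqq\ex^{sZ}f-\tilde f-sg_*$ solves
\[
\dot y=Z'y+Z(\tilde f+sg_*)-g_*,\qquad y(0)=f-\tilde f,
\]
so $\|y(t)\|_\XX\le\ex^{C_0|t|}(1+|t|)\e$. By Step~2 we have $f\go\ex^{tZ}f$. Letting $\e\to0$ gives $f\go f+tg_*$.\qed

\section{Final remarks}
At zero viscosity, Kelvin's circulation theorem limits the norms in which different rectangles can be controlled together. Let $\Gamma$ be the boundary of the face $x_3=0$, and let $v$ be a smooth solution with $\mu=0$ that starts from rest. On an edge parallel to~$e_i$ we have $(\adv vv)_i=\frac12\p_i(v_i^2)$, and $v$ vanishes at the vertices. Hence
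\[
\oint_\Gamma\kappa^{-1}v(T)\cdot\mathrm dx=\int_0^T\!\!\oint_\Gamma\kappa^{-1}\eta\cdot\mathrm dx\,\mathrm dt=\frac{c_1}{\kappa_1}+\frac{c_2}{\kappa_2},
\]
where $c_1$ and $c_2$ depend only on the control. For three different shapes, the three circulations thus satisfy a fixed linear relation. So simultaneous approximate controllability by smooth solutions fails there in the uniform norm.

\smallskip
We have assumed that the control is the only body force, and that the actuators of different rectangles correspond under the change of variables in the Introduction. Actuators with other parameter-dependent amplitudes would need a new saturation argument. We also do not know whether part~(a) holds for all $v_0\in C(\Theta,H)$.

\smallskip
Our proof gives no bound on the size of the control. It would be of interest to find how the cost of sending two fluids to different targets grows as their viscosities approach each other.

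\begin{thebibliography}{99}
\bibitem{Agr} A.~Agrachev, \emph{Some open problems}, arXiv:1304.2590.
\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, A.~Sarychev, \emph{Ensemble controllability by Lie algebraic methods}, ESAIM Control Optim. Calc. Var. 22 (2016), 921--938.
\bibitem{AS05} A.~Agrachev, A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{AS06} A.~Agrachev, A.~Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. 265 (2006), 673--697.
\bibitem{BCR} K.~Beauchard, J.-M.~Coron, P.~Rouchon, \emph{Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations}, Comm. Math. Phys. 296 (2010), 525--557.
\bibitem{BDP} R.~Buffe, A.~Duca, H.~Parada, \emph{Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces}, arXiv:2612.24546.
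\bibitem{CCRT} S.~Chernyshenko, P.~Constantin, J.~Robinson, E.~Titi, \emph{A posteriori regularity of the three-dimensional Navier--Stokes equations from numerical computations}, J. Math. Phys. 48 (2007), 065204.
\bibitem{DS} C.~De Lellis, L.~Sz\'ekelyhidi, \emph{Dissipative continuous Euler flows}, Invent. Math. 193 (2013), 377--407.
\bibitem{ELP} S.~Ervedoza, P.~Lissy, Y.~Privat, \emph{Robust control of linear systems under small parameter variations}, preprint, 2026.
\bibitem{FSS} U.~Frisch, Z.~S.~She, P.~L.~Sulem, \emph{Large-scale flow driven by the anisotropic kinetic alpha effect}, Phys. D 28 (1987), 382--392.
\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog, J.~Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018); arXiv:1706.01997.
\bibitem{Gra} L.~Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.
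\bibitem{LK} J.-S.~Li, N.~Khaneja, \emph{Control of inhomogeneous quantum ensembles}, Phys. Rev. A 73 (2006), 030302.
\bibitem{LZ} J.~Loh\'eac, E.~Zuazua, \emph{From averaged to simultaneous controllability}, Ann. Fac. Sci. Toulouse Math. 25 (2016), 785--828.
\bibitem{Ner} V.~Nersesyan, \emph{A proof of approximate controllability of the 3D Navier--Stokes system via a linear test}, arXiv:2009.05449.
\bibitem{Phan} D.~Phan, \emph{Approximate controllability for Navier--Stokes equations in 3D cylinders under Lions boundary conditions by an explicit saturating set}, arXiv:1810.04799.
\bibitem{PR} D.~Phan, S.~S.~Rodrigues, \emph{Approximate controllability for Navier--Stokes equations in 3D rectangles under Lions boundary conditions}, J. Dyn. Control Syst. 25 (2019); arXiv:1712.04900.
\bibitem{RRS} J.~Robinson, J.~Rodrigo, W.~Sadowski, \emph{The Three-Dimensional Navier--Stokes Equations}, Cambridge University Press, 2016.
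\bibitem{Rod} S.~S.~Rodrigues, \emph{Navier--Stokes equation on the rectangle: controllability by means of low mode forcing}, J. Dyn. Control Syst. 12 (2006), 517--562.
\bibitem{Shi} A.~Shirikyan, \emph{Approximate controllability of three-dimensional Navier--Stokes equations}, Comm. Math. Phys. 266 (2006), 123--151.
\end{thebibliography}

\end{document}
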